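# The Bounded Acceleration Shortest Path problem: short proofs of hardness and of the polynomial case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bounded Acceleration Shortest Path (BASP) problem asks for a fastest route in a graph under bounds on speed and acceleration. We give short, self-contained proofs of the two main results of Ardizzoni, Consolini, Laurini and Locatelli on this problem. First, BASP is NP-hard, even when the bounds are constant on each arc. Second, for fixed $k$, it can be solved in $O(|\mathbb V|^{k-1}|\mathbb E|+|\mathbb V|^k\log|\mathbb V|^k)$ operations if every path with $k$ nodes leaves room to reach the speed limit from rest and stop again. As in the original result, evaluating the travel time of a path with at most $k+1$ nodes counts as one operation. Neither proof solves an equation of motion or uses a description of the optimal speed profile.

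## 1 Introduction

This note simplifies the complexity analysis of BASP given in [1]. The problem differs from the Shortest Path (SP) problem because speed cannot change instantly. The time spent on an arc therefore depends on the arcs that come before and after it.

An example shows when this dependence is broken. Take a corridor with a constant speed limit, long enough for a vehicle to start from rest, reach the limit at some point $c$, and stop before the end. Any motion through the corridor can be replaced by the pointwise faster of itself and this rest-to-rest motion. So we may require the vehicle to pass $c$ exactly at the limit, and the two sides of $c$ can then be planned separately.

We show that the same argument works on a path of several arcs with position-dependent bounds. Nothing more is needed to reduce the subclass $k$-BASP of [1] to SP.

**Statement of contribution.** The two results are due to [1]. Our contribution lies in their proofs.

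- Proposition 4.1 gives NP-hardness. The proof in [1] computes the time and final speed of a uniformly accelerated motion and examines when a lower bound is attained. Here only the estimate "distance $\le$ top speed $\times$ time" is needed. The reduction also dispenses with the zero-length arcs, infinite speed limits, separate boundary conditions and square-root threshold of [1].
- Proposition 5.3 gives the complexity bound for $k$-BASP, for fixed $k$ and in the cost model stated in the abstract. The proof in [1] starts from a theorem of [4] that describes the optimal profile by two discontinuous differential equations. It shows that their solutions forget the initial conditions, transfers this to optimal profiles, and compares integrals. We replace that whole chain, including the imported theorem, by the comparison sketched above. The regularity assumption on the speed limit is then no longer needed.

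We read the definition of $k$-BASP as it is used in the proofs of [1]; see Remark 5.4. The pseudo-polynomial and A$^*$ algorithms of [1] are not treated here.

### 1.1 Problem motivation

BASP models an automated vehicle that follows fixed tracks in a warehouse. Such a vehicle typically reaches its top speed within a few arcs. The two results explain why this matters: the general problem is hard, but a bound on that number of arcs makes it polynomial.

### 1.2 Related works

The results of [1] were developed in the journal papers [2, 3], and [2] adds an approximation algorithm. Earlier, Fu and Dessouky [6] proved NP-hardness of a related train routing problem and gave conditions under which it is polynomial. Our comparisons are with the text of [1]; we have not examined the proofs in [2, 3, 6].

Several ingredients below are borrowed. From [1] we take the acyclic graph whose paths encode subsets, and the use of a required final speed to exclude short paths. The graph of suffixes with incremental costs is also from [1], which relates it to [5]. Taking pointwise maxima of profiles comes from the lattice approach of [4]. Trapezoidal profiles and the use of squared speed are standard in speed planning. What we add is the choice of a trapezoid that fixes the speed at one point, whatever the rest of the route, and a reduction that rests on integrality instead of exact travel times.

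## 2 Notation

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a directed graph with at least two nodes. A *path* is a nonempty word over $\mathbb V$ whose consecutive symbols form arcs. Nodes may repeat. We write $|p|$ for the number of symbols of $p$, $uv$ for concatenation, and $\epsilon$ for the empty word. The word $\operatorname{Suff}_k(p)$ consists of the last $k$ symbols of $p$, or is $p$ itself if $|p|\le k$.

The symbols $\wedge$ and $\vee$ denote minimum and maximum. We use the following standard fact. If $f,g$ are Lipschitz on an interval, then so are $f\wedge g$ and $f\vee g$, and at almost every point their derivatives belong to $\{f',g'\}$.

## 3 Problem formulation

### 3.1 Speed planning along an assigned path

Each arc $\theta$ has a length $\ell(\theta)\ge0$ and four bounded measurable functions on $[0,\ell(\theta)]$. These are the squared speed bounds $\mu^-,\mu^+\ge0$ and the acceleration bounds $\alpha^-\le0\le\alpha^+$.

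Laying the arcs of a path $p$ end to end gives an interval $[0,\ell(p)]$ and functions $\mu_p^\pm,\alpha_p^\pm$ on it. Where arcs meet, the speed bounds of each of them apply. (To let only the outgoing arc count, as in [1], relax the speed bounds at the last point of each arc.)

A *profile* on $p$ is a Lipschitz function $w$, representing squared speed, such that
$$
\mu_p^-\le w\le\mu_p^+\quad\text{everywhere},\qquad \alpha_p^-\le w'\le\alpha_p^+\quad\text{almost everywhere}.
$$
Its *travel time* is $\int_0^{\ell(p)}w^{-1/2}\,d\lambda\in[0,+\infty]$. Let $T(p)$ be the infimum of the travel times of the profiles on $p$. We set $T(p)=+\infty$ if there is no profile, and $T(p)=0$ if $p$ is a single node. Profiles restrict to subpaths, so
$$
T(q)\le T(p)\qquad\text{whenever $q$ is a subpath of $p$.}\tag{1}
$$

### 3.2 Bounded Acceleration Shortest Path problem

**Problem 3.1 (BASP).** Given the data above, a source $s\in\mathbb V$ and a set $F\subseteq\mathbb V$, minimize $T(p)$ over the paths $p$ from $s$ to $F$.

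## 4 Complexity

BASP-C is the special case in which the four bounds are constant on each arc.

**Proposition 4.1.** *BASP-C, and hence BASP, is NP-hard. More precisely, it is NP-hard to decide whether the optimal value is at most $1$, even for acyclic graphs with positive integer lengths, integer bounds $\mu^\pm$, and $\alpha^\pm=\pm1$.*

*Proof.* See Appendix A.2. $\square$

## 5 The $k$-BASP problem

For a path $t$ with at least one arc, set
$$
A_t(\lambda)=\int_0^\lambda\alpha_t^+,\qquad D_t(\lambda)=-\int_\lambda^{\ell(t)}\alpha_t^-,\qquad \tau_t=A_t\wedge D_t .
$$
Thus $A_t$ describes full acceleration from rest, and $D_t$ describes full braking to rest. Let $\ell^+(t)$ be the first point where $A_t$ reaches $\mu_t^+$, or $+\infty$ if there is none. Let $\ell^-(t)$ be the last point where $D_t$ reaches $\mu_t^+$, or $-\infty$ if there is none.

An instance belongs to *$k$-BASP* if $\ell^+(t)\le\ell^-(t)$ for every path $t$ with $|t|\ge k$. We take $k\ge2$. In [1], the value $k=1$ is reserved for instances without acceleration bounds, which are ordinary SP instances.

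We need only one consequence of this condition.

**Definition 5.1.** A path $t$ is *saturated* if $\tau_t(z)\ge\mu_t^+(z)$ at some point $z$.

If $x=\ell^+(t)\le y=\ell^-(t)$, then $t$ is saturated. Indeed, $A_t$ is nondecreasing and $D_t$ is nonincreasing, so on $[x,y]$ we have
$$
\tau_t\ge A_t(x)\wedge D_t(y)\ge\mu_t^+(x)\wedge\mu_t^+(y).
$$
Hence one of $x,y$ serves as $z$.

The key property is that a saturated path separates what precedes it from what follows it.

**Proposition 5.2.** *For each saturated path $t$ there are functions $L,R$, with values in $[0,+\infty]$, such that*
$$
T(utv)=L(u)+R(v)
$$
*for all words $u,v$, possibly empty, for which $utv$ is a path.*

*Proof.* See Appendix A.1. $\square$

The bound in [1] counts the work of Dijkstra's algorithm on a graph whose weights are taken as available. Accordingly, one evaluation of $T$ on a path with at most $k+1$ nodes counts as one operation. Dijkstra's algorithm with Fibonacci heaps finds shortest paths from a source in $O(e+n\log n)$ operations, in a graph with $n$ nodes, $e$ arcs and nonnegative weights [7].

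**Proposition 5.3.** *Fix $k\ge2$ and suppose that every path with $k$ nodes is saturated, as holds in $k$-BASP. In the cost model above, BASP can be solved with complexity*
$$
O\big(|\mathbb V|^{k-1}|\mathbb E|+|\mathbb V|^k\log|\mathbb V|^k\big).
$$

*Proof.* Form a graph $\tilde{\mathbb G}$ whose nodes are the paths $r$ with $|r|\le k$. For each $\sigma\in\mathbb V$ such that $r\sigma$ is a path, add an arc from $r$ to $\operatorname{Suff}_k(r\sigma)$ with weight
$$
\eta(r,\sigma)=T(r\sigma)-T(r),
$$
read as $+\infty$ when $T(r\sigma)=+\infty$. By (1), the weights are well defined and nonnegative. We claim that, for every path $p$ and every extension $p\sigma$,
$$
T(p\sigma)=T(p)+\eta(\operatorname{Suff}_k(p),\sigma).\tag{2}
$$
For $|p|\le k$ this is the definition of $\eta$. Otherwise, write $p=ut$ with $|t|=k$. If $T(t\sigma)=+\infty$, both sides are infinite by (1). If $T(t\sigma)$ is finite, so is $T(t)$, and Proposition 5.2 gives $\eta(t,\sigma)=R(\sigma)-R(\epsilon)$. Both sides of (2) then equal $L(u)+R(\sigma)$.

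Reading a path one symbol at a time gives a bijection between the paths from $s$ in $\mathbb G$ and those from $s$ in $\tilde{\mathbb G}$. The image of $p$ ends at $\operatorname{Suff}_k(p)$ and, by (2), has weight $T(p)$. So BASP is the SP problem in $\tilde{\mathbb G}$ from $s$ to the words that end in $F$.

The graph $\tilde{\mathbb G}$ has $O(|\mathbb V|^k)$ nodes. Its arcs correspond to the paths of $\mathbb G$ with $2$ to $k+1$ nodes, so there are $O(|\mathbb V|^{k-1}|\mathbb E|)$ of them. Dijkstra's algorithm gives the stated bound. $\square$

**Remark 5.4.** The displayed definition of $k$-BASP in [1] quantifies only over paths that start at $s$. The example and the proofs that follow it apply the condition to paths with any starting node, as we do.

The narrower reading cannot be the intended one, since it would make $2$-BASP NP-hard. To see this, take the instance of Appendix A.2 and set $\mu^-=M^2$ on the arcs leaving $0$, which does not affect the proof there. Choose a perfect square $H$ larger than $M^2$ and than every path length. Join a new source to node $0$ by an arc of length $2H$, with $\mu^-=0$, $\mu^+=H$ and $\alpha^\pm=\pm1$. Every path $p$ from the new source with $|p|\ge2$ has $\ell^+(p)=H\le\ell^-(p)$. Yet the new arc only adds a fixed rational number to the time of every route.

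## 6 Conclusions

Both main results of [1] can be proved without solving the speed planning problem. For hardness, the acceleration bound excludes short paths and the speed limit excludes long ones. For $k$-BASP, every path with $k$ nodes contains a point where the speed can be fixed in advance.

## Appendix

### A.1 Proof of Proposition 5.2

Write $\tau=\tau_t$ and measure all positions from the start of $t$. The set
$$
Z=\{z\in[0,\ell(t)]:\ \mu_t^+(z)\le\tau(z)\}
$$
is nonempty because $t$ is saturated. Let $m=\inf_Z\mu_t^+$. By compactness, there are points $z_n\in Z$ with $\mu_t^+(z_n)\to m$ that converge to some point $c$. Both $m$ and $c$ depend on $t$ alone.

Let $p=utv$. Define the trapezoid $g=\tau\wedge m$ on $[0,\ell(t)]$. It vanishes at both ends, and we extend it by zero to the rest of $p$. It has three properties.

1. It obeys the acceleration bounds, since it is Lipschitz with slope $\alpha_p^+$, $0$ or $\alpha_p^-$ almost everywhere.
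2. It obeys the upper speed bound. On $Z$ we have $g\le m\le\mu_t^+$, and elsewhere on $t$ we have $g\le\tau<\mu_t^+$. On all other arcs, $g=0$.
3. It satisfies $g(c)=m$, since $\tau(z_n)\ge m$ and $\tau$ is continuous.

Now let $w$ be any profile on $p$. From $w(z_n)\le\mu_t^+(z_n)$ we get $w(c)\le m$. The function $w\vee g$ obeys the lower speed bound because $w$ does, and it obeys the other bounds because both $w$ and $g$ do. So $w\vee g$ is a profile, it is at least as fast as $w$, and its value at $c$ is $m$. Therefore adding the constraint $w(c)=m$ does not change $T(p)$.

Under this constraint, a profile is the same thing as a pair of independently chosen Lipschitz pieces:

- a piece up to $c$, which obeys the bounds of $ut$ and ends with value $m$;
- a piece from $c$ on, which obeys the bounds of $tv$ and starts with value $m$.

Let $L(u)$ and $R(v)$ be the infima of the travel times of such pieces, with $\inf\emptyset=+\infty$. Travel times add, so $T(utv)=L(u)+R(v)$. $\square$

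### A.2 Proof of Proposition 4.1

We reduce from Subset Sum, which is NP-complete [8, Problem SP13]. Given positive integers $a_1,\dots,a_n,b$, it asks whether $a(I)=\sum_{i\in I}a_i$ equals $b$ for some $I\subseteq\{1,\dots,n\}$.

Put $M=b+2$. Take the nodes $0,\dots,n+2$, with $s=0$ and $F=\{n+2\}$, and the following arcs, all with $\alpha^\pm=\pm1$.

| arcs | length | $\mu^-$ | $\mu^+$ |
|---|---|---|---|
| first: $(0,j)$, $1\le j\le n+1$ | $1$ | $0$ | $M^2$ |
| middle: $(i,j)$, $1\le i<j\le n+1$ | $a_i$ | $0$ | $M^2+b$ |
| last: $(n+1,n+2)$ | $1$ | $M^2+b$ | $M^2+b$ |

The construction takes polynomial time. The paths $p$ from $s$ to $F$ correspond to the sets $I\subseteq\{1,\dots,n\}$ of nodes they visit, and $\ell(p)=a(I)+2$. We show that $T(p)\le1$ if and only if $a(I)=b$.

Suppose that $a(I)=b$. Let $w$ equal $M^2$ on the first arc, rise with slope $1$ on the middle arcs, and equal $M^2+b$ on the last arc. This profile covers distance $M$ at speed at least $M$, so $T(p)\le1$.

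Suppose that $T(p)\le1$. Then a profile exists. It rises by at least $b$ along the middle arcs, with slope at most $1$, so $a(I)\ge b$. No profile has speed above $\sqrt{M^2+b}$, so
$$
a(I)+2=\ell(p)\le\sqrt{M^2+b}\;T(p)<M+1=b+3 .
$$
Since $a(I)$ is an integer, $a(I)=b$. $\square$
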